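# Exact Degradation Rates of Linear Regression with Strategic Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression when each data source chooses the precision of its observation, pays for it privately, and shares the benefit of an accurate model. Roussillon, Gast, Loiseau and Mertikopoulos bounded the equilibrium estimation cost between two powers of the number of agents, and asked whether their lower bound can be improved. We determine the order of this cost for every family of convex provision costs: up to explicit factors that depend neither on the costs nor on the number of agents, it is given by one scalar inequality. This answers their question with the optimal exponent. We also obtain the leading constant for regular populations. We then treat the Bayesian game, in which agents care about the realized covariance, for independent attributes with arbitrary laws. Its equilibrium cost lies between the $L^1$ and $L^s$ norms of an explicit random index, up to constants, and we find exactly which $s$ are admissible. A necessary and sufficient condition for consistency follows. In particular, linear costs, which destroy consistency for bounded attributes, preserve it for Gaussian ones.

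## 1 Introduction

An analyst observes $n$ responses
$$y_i=\beta^\top x_i+\varepsilon_i,\qquad x_i\in\mathbb R^d,$$
with independent centered errors, and estimates $\beta$ by generalized least squares (GLS). With fixed noise levels, the covariance of the estimate is typically of order $1/n$. This changes when each observation belongs to an agent who pays for its precision. The quality of the estimate is then a public good, and each agent contributes less as the population grows.

Roussillon, Gast, Loiseau and Mertikopoulos [11] quantified this effect. They measure the covariance by a criterion that is homogeneous of degree $q$, and assume that the provision costs have growth exponents between $p_{\min}$ and $p_{\max}$. Put
$$\gamma(p)=q\,\frac{p-1}{p+q}.$$
Their main result [11, Theorem 3] states that the equilibrium estimation cost $C_n$ satisfies
$$n^{-\gamma(p_{\min})-\alpha}\lesssim C_n\lesssim n^{-\gamma(p_{\min})},\qquad \alpha=q\frac{(p_{\max}-p_{\min})(q+1)}{p_{\max}(q+p_{\min})}.\tag{1}$$
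They leave open whether the left side can be raised to $n^{-\gamma(p_{\max})}$. Even that would not identify the rate of a given population. Moreover, (1) concerns finitely many attribute vectors, and agents who average the information matrix before inverting it. Two questions arise. *What is the rate for an arbitrary population? And what happens when attributes are unbounded and agents care about the covariance that is actually realized?*

**Our contributions.** Let $c_i^*$ be the convex conjugate of the provision cost of agent $i$, and define the *index*
$$r_n=\max\Big\{\rho\ge0:\ \sum_{i=1}^n c_i^*\big(\rho^{1+1/q}\big)\le\rho\Big\}.\tag{2}$$

1. We prove that $C_n\asymp r_n$ at every Nash equilibrium, with no growth or uniformity condition on the costs (Theorem 1). Under the hypotheses of (1), this gives $C_n\gtrsim n^{-\gamma(p_{\max})}$, and every intermediate exponent occurs (Corollary 1). Theorem 2 gives the leading constant for regular populations.

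2. For the Bayesian game we define a random index $R_n$ and prove that the equilibrium cost lies between $\mathbb ER_n$ and $(\mathbb ER_n^s)^{1/s}$, up to constants, for every $s>q+1$ (Theorem 3). The attribute laws are arbitrary, as is what agents know about each other. The upper bound fails for $s\le q+1$.

3. We deduce an exact criterion for consistency (Corollary 2) and rates that lie outside (1) (Corollary 3). For example, linear costs and Gaussian attributes give the rate $(\log n)^{-q/(q+1)}$.

**Related work.** The regression game with public attributes is due to Ioannidis and Loiseau [7] and Gast et al. [5]. Chessa et al. [2] study mean estimation, and Huang et al. [6] study experimental design by agents with linear costs. The closest work is [11], and we know of no later improvement of (1). That paper also solves the case of identical monomial costs, gives an upper bound in terms of a subpopulation, and compares its game with the complete-information game when there are finitely many types. Its simulations suggest the exponents that we prove in (9). It mentions the Bayesian game but does not analyze it.

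Reducing an additive public good game to one scalar equation is classical; see Cornes and Hartley [3]. Here the public good is a matrix, and the reduction holds up to constants. That equilibria of a smooth convex team problem are optimal goes back to Radner [10]. Syrgkanis [12] bounds the efficiency of Bayesian potential games through the gap between private and full information, and Theorem 3 bounds such a gap for regression. Our proofs borrow information functions from optimal design [9], the variance function of Kiefer and Wolfowitz [8], the exchange argument behind the sampling lemma of Gärtner and Welzl [4], and barycentric spanners [1].

## 2 Problem setup and assumptions

**The linear regression game.** We use the model of [11]. The attributes $x_1,\dots,x_n$ are i.i.d. with law $\mu$ on $\mathcal X\subset\mathbb R^d$. Agent $i$ selects a function $\lambda_i:\mathcal X\to\mathbb R_+$, reports a response of variance $1/\lambda_i(x_i)$, and minimizes
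$$J_i(\lambda)=\mathbb E\,c_i(\lambda_i(x_i))+C_{\rm estim}(\lambda),\qquad C_{\rm estim}(\lambda)=G\Big(\mathbb E\sum_j\lambda_j(x_j)x_jx_j^\top\Big).$$
Here $G(M)=F(M^{-1})$ for a scalarization $F$. For singular $M$ we set $G(M)=\lim_{\epsilon\downarrow0}G(M+\epsilon I)$, which may be infinite. We write $C_n=C_{\rm estim}(\lambda^*)$, where $\lambda^*$ is any pure Nash equilibrium.

**Technical assumptions.**

**Assumption 1.** The support $\mathcal X$ of $\mu$ is finite and $\Sigma=\mathbb E\,xx^\top\succ0$.

**Assumption 2.** On the positive semidefinite cone, $F$ is non-negative, convex, non-decreasing and homogeneous of degree $q\ge1$, with $F(I)>0$.

**Assumption 3.** Each $c_i:\mathbb R_+\to\mathbb R_+$ is convex, non-decreasing and not constant, with $c_i(0)=0$.

These are slightly weaker than the standing assumptions of [11]; subtracting $c_i(0)$ does not affect equilibria. The bounds (1) require in addition that, for all $i$, $t>1$ and $\ell>0$,
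$$t^{p_{\min}}c_i(\ell)\le c_i(t\ell)\le t^{p_{\max}}c_i(\ell),\qquad 0<c_{\min}(\ell)\le c_i(\ell)\le c_{\max}(\ell)<\infty,\tag{3}$$
where $1\le p_{\min}\le p_{\max}$. We assume (3) only where stated.

Throughout, $\kappa=1+1/q$, $p'=p/(p-1)$, and $\sigma(M)$ is the smallest eigenvalue of $M$. The symbols $\lesssim$ and $\asymp$ hide positive factors independent of $n$.

## 3 Preliminaries and first results

The game has the potential $\phi(\lambda)=\sum_i\mathbb E\,c_i(\lambda_i)+C_{\rm estim}(\lambda)$ [11]. It is coercive and lower semicontinuous, so it has a minimizer, which is an equilibrium. Every equilibrium has $C_n<\infty$, since any agent may switch to $\lambda_i\equiv1$.

*Remark.* When $F$ is not differentiable, there can be equilibria that do not minimize $\phi$. Take $\mu$ uniform on $\{e_1,e_2\}$, $F$ the largest eigenvalue, and two agents with cost $\ell^2$. It is an equilibrium for agent $i$ to play $2^{1/3}$ at $e_i$ and $0$ elsewhere, yet averaging the two strategies lowers $\phi$. Theorem 1 covers such equilibria too.

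The function $G$ is convex, lower semicontinuous, non-increasing and homogeneous of degree $-q$. Hence $\Psi=G^{-1/q}$ is non-decreasing, homogeneous of degree one and superadditive. To see the last property, suppose that $\Psi(A),\Psi(B)>0$. Then $(A+B)/(\Psi(A)+\Psi(B))$ is a convex combination of two matrices at which $G=1$. The other cases follow from monotonicity. We set
$$a=\Psi(\Sigma),\qquad b=\sup_\nu\Psi\Big(\sum_{x\in\mathcal X}\nu(x)xx^\top\Big),$$
where $\nu$ ranges over probability measures on $\mathcal X$. Thus $b^{-q}$ is the cost of an optimal design, and $0<a\le b<\infty$.

For $t\ge0$, let $c_i^*(t)=\sup_{\ell\ge0}\{t\ell-c_i(\ell)\}$ and $H_n=\sum_{i\le n}c_i^*$. So $H_n(t)$ is the total profit the agents would make if precision sold at price $t$. Each $c_i^*$ is convex, non-decreasing, lower semicontinuous and finite near $0$, and
$$c_i^*(\theta t)\le\theta\,c_i^*(t)\qquad(0<\theta\le1).\tag{4}$$
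By (4), the set in (2) is an interval. It is closed, it contains small positive numbers because $H_n(t)=O(t)$ near $0$, and it is bounded because $H_n(t)\ge t-c_1(1)$. Therefore $0<r_n<\infty$.

For $p>1$, the conjugate of $\ell^p$ is $\zeta_pt^{p'}$ with $\zeta_p=(p-1)p^{-p'}$. Since $\kappa p'-1=1/\gamma(p)$, a group of $n$ agents with this cost has index $(\zeta_pn)^{-\gamma(p)}$. For $p=1$ the index is $1$.

## 4 Characterization of the equilibrium

The following inequality is all we need to know about equilibria.

**Proposition 1.** *Under Assumptions 1–3, every Nash equilibrium $\lambda^*$ satisfies*
$$H_n\big(qa\,C_n^{\kappa}\big)+\sum_i\mathbb E\,c_i(\lambda_i^*)\le qd\,C_n.\tag{5}$$

*Sketch of proof.* Each agent moves slightly toward a constant strategy. The information lost is controlled by that agent's leverage, and the leverages sum to at most $d$. Appendix B contains the complete proofs of this and all later results. ∎

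The first term in (5) prevents $C_n$ from being large, since agents would then gain by contributing more. The second prevents $C_n$ from being small, since total spending cannot exceed $qdC_n$.

## 5 Asymptotic results

**Main result: the order of the estimation cost.**

**Theorem 1.** *Under Assumptions 1–3, for every $n$ and every Nash equilibrium,*
$$K_-\,r_n\le C_n\le K_+\,r_n,\tag{6}$$
*where $K_-=\min\{1,(b(1+qd))^{-q}\}$ and $K_+=\max\{(qa)^{-1/\kappa},(d/a)^q\}$.*

The constants depend only on $\mu$ and $F$. The costs may therefore be arbitrarily different from one another and may change with $n$.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(i) Under (3),*
$$n^{-\gamma(p_{\max})}\lesssim C_n\lesssim n^{-\gamma(p_{\min})}.\tag{7}$$

*(ii) If $m_n\ge1$ agents have cost $\ell^{p_{\max}}$ and the others have cost $\ell^{p_{\min}}$, then $C_n\asymp\min\{m_n^{-\gamma(p_{\max})},n^{-\gamma(p_{\min})}\}$. Thus both exponents in (7), and all exponents between them, are attained.*

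*(iii) For a fixed sequence of costs, $C_n\to0$ if and only if $\sum_{i\ge1}c_i^*(t)=\infty$ for every $t>0$.*

Part (i) answers the question of [11]. It improves (1) by a power of $n$ whenever $p_{\min}<p_{\max}$. For $q=1$ and $(p_{\min},p_{\max})=(1,4)$, the lower bound rises from $n^{-3/4}$ to $n^{-3/5}$.

**The leading constant.** For $p>1$, let $f_p:\mathcal X\to\mathbb R_+$ be the unique minimizer of the one-agent potential $\mathbb Ef(x)^p+G(\mathbb E f(x)xx^\top)$. Let $D_p=G(\mathbb Ef_p(x)xx^\top)$ be its estimation cost.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $p>1$ and $\rho_n>0$ satisfy*
$$H_n(\rho_n^\kappa t)/\rho_n\to\zeta_p\,t^{p'}\qquad\text{for all }t>0.\tag{8}$$
*Then, at equilibria that minimize $\phi$, we have $C_n/\rho_n\to D_p$ and $\rho_n^{1/q}\sum_i\lambda_i^*\to f_p$.*

For example, suppose that there are finitely many cost types, with limiting proportions $\theta_j>0$ and $c_j(\ell)\sim A_j\ell^{p_j}$ as $\ell\to0$, where $A_j>0$. If $p=\max_jp_j>1$, then
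$$C_n\sim D_p\,(Bn)^{-\gamma(p)},\qquad B=\sum_{j:\,p_j=p}\theta_jA_j^{-1/(p-1)}.\tag{9}$$
So the smallest exponent dominates within one cost function, whereas the largest dominates across agents. Both effects were observed numerically in [11].

## 6 Extension to the Bayesian game

The game above cannot handle general unbounded attributes. Take $d=1$, Gaussian attributes and $c_i(\ell)=\ell$. By spending $\epsilon$ on the event $\{|x|>y\}$, an agent supplies expected information at least $\epsilon y^2$. Its total cost has infimum zero, so there is no equilibrium. We therefore move the expectation outside the inverse.

**The model.** Let $x_1,\dots,x_n$ be independent random vectors in $\mathbb R^d$ with arbitrary laws. Agent $i$ observes a σ-field that contains $x_i$, and chooses a precision $\lambda_i\ge0$ measurable with respect to it. This includes private attributes, public attributes and everything in between. Agent $i$ minimizes $\mathbb E\,c_i(\lambda_i)+\mathbb E\,G(M)$, where
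$$M=\tau I+\sum_j\lambda_jx_jx_j^\top,\qquad\tau>0.$$
The term $\tau I$ represents $d$ non-strategic observations, a device suggested in [7] to exclude singular designs. Thus $M^{-1}$ is the realized GLS covariance. We write $C_n^{\rm B}$ for the value of $\mathbb E\,G(M)$ at an equilibrium.

**Assumption 4.** $F$ is differentiable on positive definite matrices, and $F(V)>0$ for $V\neq0$.

The trace and the squared Frobenius norm qualify. The *random index* applies (2) to the worst direction of the sample:
$$R_n=\max\Big\{\rho\in[0,\tau^{-q}]:\ \min_{|u|=1}\sum_{i=1}^nc_i^*\big(\rho^\kappa\langle u,x_i\rangle^2\big)\le\rho\Big\}.\tag{10}$$
Lower semicontinuity of $c_i^*$ and compactness of the sphere show that both extrema are attained, and that $R_n$ is upper semicontinuous in $(x_1,\dots,x_n)$.

**Theorem 3.** *Let Assumptions 2–4 hold and let $s>q+1$. The Bayesian game has an equilibrium, and every equilibrium satisfies*
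$$K^{-1}\,\mathbb ER_n\le C_n^{\rm B}\le K\,(\mathbb ER_n^s)^{1/s},\tag{11}$$
*where $K$ depends only on $d$, $F$ and $s$. For $0<s\le q+1$ no such upper bound holds, even with $d=1$ and i.i.d. attributes in $\{0,1\}$.*

*Sketch of proof.* The equilibrium cost is comparable to the minimum of the potential, and the lower bound then follows by duality. For the upper bound we must construct good strategies that use only private information. We let agent $i$ respond optimally to the price $\mathbb E[\sigma(M)^{-q}x_i^\top M^{-1}x_i\mid x_i]$. Let $\Gamma$ be the largest ratio of a realized price to its conditional mean. Then $\sigma(M)^{-q}\le R_n\Gamma^{q/(q+1)}$ pointwise. The main step is a maximal inequality: every moment of $\Gamma$ of order less than one is bounded, independently of $n$ and of the laws. Hölder's inequality concludes. ∎

**Consistency and rates.** Now fix $\tau$ and an infinite sequence of agents, and let $n\to\infty$. Assumptions 2–4 remain in force, and the agents' information may vary with $n$.

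**Corollary 2.** *We have $C_n^{\rm B}\to0$ if and only if*
$$\sum_{i\ge1}\mathbb E\min\big\{1,c_i^*(\langle u,x_i\rangle^2)\big\}=\infty\qquad\text{for every }u\in\mathbb R^d\setminus\{0\}.\tag{12}$$

In particular, consistency does not depend on what agents know about each other. Consider a common cost $c$ and i.i.d. attributes whose support spans $\mathbb R^d$. Since $c^*(t)>0$ exactly when $t>c'(0)$, condition (12) says that either $c'(0)=0$ or $\langle u,x\rangle$ is unbounded for every $u\ne0$.

**Corollary 3.** *Let the attributes be i.i.d. with law $\mu$.*

*(i) If Assumption 1 holds and $\inf_ic_i(1)>0$, then $C_n^{\rm B}\asymp r_n$. In particular, under (3) the bounds (7) hold for $C_n^{\rm B}$.*

*(ii) If $\mu$ is standard Gaussian and $c_i(\ell)=\ell$, then $C_n^{\rm B}\asymp(\log n)^{-q/(q+1)}$.*

*(iii) Let $\mu$ be invariant under orthogonal maps, with $\mathbb P(|x|>y)\asymp y^{-\eta}$ uniformly in $y\ge1$, where $\eta>0$. If $c_i(\ell)=\ell^p$ with $p\ge1$ and $\eta(p-1)\ne2p$, then*
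$$C_n^{\rm B}\asymp n^{-\frac{q}{p+q}\max\{p-1,\ 2p/\eta\}}.$$

## 7 Concluding discussion

In the game of [11], the provision costs affect the order of the error only through the index $r_n$. The same order holds in the Bayesian game when the attribute set is finite and the costs are bounded below. Unbounded attributes can give faster rates, because an agent with an extreme attribute produces information cheaply.

The two sides of (11) match when the moments of $R_n$ are comparable. In general they do not, and the example in Appendix B.6 shows that $C_n^{\rm B}$ can then be far larger than $\mathbb ER_n$. We have not optimized the dependence on $d$, and our Bayesian upper bound relies on independence of the attributes.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 2008.

[2] M. Chessa, J. Grossklags and P. Loiseau. A game-theoretic study on non-monetary incentives in data analytics projects with privacy implications. *IEEE CSF*, 2015.

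[3] R. Cornes and R. Hartley. Aggregative public good games. *J. Public Econ. Theory*, 2007.

[4] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

[5] N. Gast, S. Ioannidis, P. Loiseau and B. Roussillon. Linear regression from strategic data sources. *ACM Trans. Econ. Comput.*, 2020.

[6] B. Huang, S. P. Karimireddy and M. I. Jordan. Evaluating and incentivizing diverse data contributions in collaborative learning. arXiv:2306.05592, 2023.

[7] S. Ioannidis and P. Loiseau. Linear regression as a non-cooperative game. *WINE*, 2013.

[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[9] F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

[10] R. Radner. Team decision problems. *Ann. Math. Statist.*, 1962.

[11] B. Roussillon, N. Gast, P. Loiseau and P. Mertikopoulos. Asymptotic degradation of linear regression estimates with strategic data sources. *ALT*, PMLR 167:931–967, 2022. arXiv:2106.14636, whose numbering we follow.

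[12] V. Syrgkanis. Price of stability in games of incomplete information. arXiv:1503.03739, 2015.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Notation table

| Symbol | Meaning |
|---|---|
| $\kappa$, $\gamma(p)$ | $1+1/q$ and $q(p-1)/(p+q)$ |
| $G$, $\Psi$ | $F(M^{-1})$ and $G^{-1/q}$ |
| $\sigma(M)$, $g(M)$ | Smallest eigenvalue of $M$, and $\sigma(M)^{-q}$ |
| $c_i^*$, $H_n$ | Conjugate costs and their sum |
| $r_n$, $R_n$ | The indices (2) and (10) |
| $C_n$, $C_n^{\rm B}$ | Equilibrium estimation costs in the two games |

## B Proofs

### B.1 Proof of Proposition 1

Write $C=C_n$, $M_i=\mathbb E\lambda_i^*(x)xx^\top$ and $M=\sum_iM_i$. Let $h_i=\operatorname{tr}(M^+M_i)$, where $M^+$ is the pseudoinverse. The range of $M_i$ lies in that of $M$, so $M_i\preceq h_iM$ and $\sum_ih_i\le d$.

Fix $\ell\ge0$ and $0<\epsilon<1/d$, and let agent $i$ deviate to $(1-\epsilon)\lambda_i^*+\epsilon\ell$. The new information matrix dominates $(1-\epsilon h_i)M+\epsilon\ell\Sigma$. By the equilibrium property, convexity of $c_i$ and superadditivity of $\Psi$,
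$$0\le\epsilon\big(c_i(\ell)-\mathbb E\,c_i(\lambda_i^*)\big)+\big((1-\epsilon h_i)C^{-1/q}+\epsilon\ell a\big)^{-q}-C.$$
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives
$$qaC^\kappa\ell-c_i(\ell)+\mathbb E\,c_i(\lambda_i^*)\le qh_iC.$$
Take the supremum over $\ell$ and sum over $i$. ∎

### B.2 Proof of Theorem 1

**Upper bound.** Put $\rho=C_n/K_+$ and $\theta=1/(qaK_+^\kappa)\le1$, so that $\rho^\kappa=\theta\,qaC_n^\kappa$. By (4) and (5),
$$H_n(\rho^\kappa)\le\theta\,qdC_n=(d/a)K_+^{-1/q}\rho\le\rho.$$
Hence $\rho\le r_n$.

**Lower bound.** Let $L=\sum_i\mathbb E\lambda_i^*$. The definition of $b$ gives $C_n^{-1/q}\le bL$. Young's inequality $t\ell\le c_i^*(t)+c_i(\ell)$ and (5) give
$$r_n^\kappa L\le H_n(r_n^\kappa)+qdC_n\le r_n+qdC_n.$$
Either $C_n\ge r_n$, or these two bounds yield $(r_n/C_n)^{1/q}\le b(1+qd)$. ∎

### B.3 Proof of Corollary 1

By Theorem 1 it suffices to estimate $r_n$.

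(i) Condition (3) gives $c_{\min}(1)\ell^{p_{\max}}\le c_i(\ell)\le c_{\max}(1)\ell^{p_{\min}}$ on $[0,1]$. Convexity gives $c_i(\ell)\ge c_{\min}(1)\ell$ for $\ell\ge1$. For $t\le c_{\min}(1)$, the supremum defining $c_i^*(t)$ may therefore be restricted to $[0,1]$. For such $t$ we get $c_i^*(t)\le At^{p_{\max}'}$ with a constant $A$ if $p_{\max}>1$, and $c_i^*(t)=0$ if $p_{\max}=1$. Hence $\rho=\epsilon n^{-\gamma(p_{\max})}$ satisfies $H_n(\rho^\kappa)\le\rho$ for a small fixed $\epsilon$.

For the upper bound, Young's inequality gives $nr_n^\kappa\ell\le r_n+nc_{\max}(1)\ell^{p_{\min}}$ for $\ell\le1$. Take $\ell=n^{-(q+1)/(p_{\min}+q)}$, as in [11]. Then $z=r_nn^{\gamma(p_{\min})}$ satisfies $z^\kappa\le z+c_{\max}(1)$, so it is bounded.

(ii) Suppose that two groups have indices $r'$ and $r''$, and let $r=\min\{r',r''\}$. Their union has index at most $r$. At $\rho=2^{-q}r$, each group contributes at most $2^{-q\kappa}r=\rho/2$ to $H_n(\rho^\kappa)$, by (4). So the union has index at least $2^{-q}r$. Now use the monomial indices of Section 3, treating $m_n\le n/2$ and $m_n>n/2$ separately.

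(iii) The sequence $r_n$ is non-increasing. Its limit is positive exactly when $\sum_{i\ge1}c_i^*(\rho^\kappa)\le\rho$ for some $\rho>0$. By (4) and $\kappa>1$, this happens exactly when $\sum_{i\ge1}c_i^*(t)<\infty$ for some $t>0$. ∎

### B.4 Proof of Theorem 2 and of (9)

Define
$$\bar c_n(y)=\rho_n^{-1}\min\Big\{\sum_ic_i(\ell_i):\ \ell_i\ge0,\ \sum_i\ell_i=\rho_n^{-1/q}y\Big\}.$$
This function is finite, convex and non-decreasing, and its conjugate is $h_n(t)=H_n(\rho_n^\kappa t)/\rho_n$. Thus $\bar c_n(y)=\sup_{t\ge0}\{ty-h_n(t)\}$.

By monotonicity, the convergence in (8) is uniform on bounded intervals. Given $Y$, choose $T$ with $\zeta_pT^{p'-1}>Y$. Since $h_n(t)/t$ is non-decreasing, for large $n$ and all $y\le Y$ the supremum may be restricted to $[0,T]$. Therefore $\bar c_n(y)\to y^p$ uniformly on bounded intervals.

If $\lambda^*$ minimizes $\phi$, then $f^{(n)}=\rho_n^{1/q}\sum_i\lambda_i^*$ minimizes
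$$\phi_n(f)=\mathbb E\,\bar c_n(f)+G(\mathbb Efxx^\top),$$
and the second term at $f^{(n)}$ equals $C_n/\rho_n$. Let $\phi_\infty$ be the one-agent potential. Comparison with $f_p$ gives $\limsup\phi_n(f^{(n)})\le\phi_\infty(f_p)$. As $\mathcal X$ is finite, the sequence $f^{(n)}$ is bounded. By lower semicontinuity of $G$, every limit point minimizes $\phi_\infty$. So $f^{(n)}\to f_p$ and $\phi_n(f^{(n)})\to\phi_\infty(f_p)$. The first terms converge, and hence so do the second.

For (9), note that $c_j(\ell)/\ell$ is positive and non-decreasing. As $t\to0$, the supremum defining $c_j^*(t)$ can thus be restricted to an arbitrarily small neighborhood of $0$. It follows that $c_j^*(t)\sim\zeta_{p_j}A_j^{-1/(p_j-1)}t^{p_j'}$ if $p_j>1$, while $c_j^*$ vanishes near $0$ if $p_j=1$. Hence (8) holds with $\rho_n=(Bn)^{-\gamma(p)}$. ∎

### B.5 A maximal inequality

Let $g(M)=\sigma(M)^{-q}$. In this subsection the $x_i$ are independent with finitely supported laws $\mu_i$. A *pair* $(i,x)$ always has $\mu_i(x)>0$. Fix any functions $\lambda_i\ge0$ and put
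$$Y_i(x)=\lambda_i(x)xx^\top,\qquad M=\tau I+\sum_iY_i(x_i),\qquad Q=g(M)M^{-1},$$
$$\pi_i(x)=\mathbb E[x^\top Qx\mid x_i=x],\qquad\Gamma=\max\Big\{1,\ \max_{i:\,x_i\ne0}\frac{x_i^\top Qx_i}{\pi_i(x_i)}\Big\}.$$
Say that a pair $(i,x)$ is *covered* if $Y_i(x)\preceq M$. This is a random event. The uncovered mass is
$$U=\sum_{(i,x)}\mu_i(x)\mathbf 1\{Y_i(x)\not\preceq M\}.$$

**Lemma 1.** *For every integer $k\ge1$, we have $\mathbb EU^k\le k^k(1+(2d)^kk!)$.*

*Proof.* Write $Y_i=Y_i(x_i)$ and $M_{-S}=\tau I+\sum_{j\notin S}Y_j$. Call a set $S$ of agents *exceptional* if $Y_i\not\preceq M_{-S}$ for all $i\in S$.

We first show that any finite family of positive semidefinite matrices has at most $(2d)^kk!$ exceptional sets of size $k$. This is clear for $k=0$. Let $S$ be exceptional of size $k\ge1$, and let $B=\sum_{i\in S}Y_i$. If $\operatorname{tr}(M^{-1}B)\le1/2$, then $B\preceq M/2$, so $B\preceq M_{-S}$, a contradiction. Thus some $i\in S$ has $\operatorname{tr}(M^{-1}Y_i)>1/(2k)$. These traces sum to at most $d$ over the whole family, so at most $2kd$ indices have this property. For such an $i$, the set $S\setminus\{i\}$ is exceptional in the family with $Y_i$ deleted. The bound follows by induction.

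Now let $(Y_i')$ be an independent copy of $(Y_i)$, and let $N=\#\{i:Y_i'\not\preceq M\}$. Then $U=\mathbb E[N\mid x_1,\dots,x_n]$, so $\mathbb EU^k\le\mathbb EN^k$. Since $M_{-S}\preceq M$, independence gives
$$\mathbb E\binom Nk\le\sum_{|S|=k}\mathbb P(Y_i'\not\preceq M_{-S}\ \text{for all }i\in S)=\sum_{|S|=k}\mathbb P(S\text{ is exceptional})\le(2d)^kk!.$$
Finally, $N^k\le k^k\big(1+\binom Nk\big)$. ∎

**Lemma 2.** *For $0<\theta<1$, the moment $\mathbb E\Gamma^\theta$ is bounded by a constant depending only on $d$, $q$ and $\theta$.*

*Proof.* By independence, the conditional law of $M$ given $x_i=x$ is the law of $M-Y_i(x_i)+Y_i(x)$. When $(i,x)$ is covered, this matrix is at most $2M$. Hence
$$\pi_i(x)\ge2^{-q-1}\,\mathbb E\big[x^\top Qx\,\mathbf 1\{(i,x)\text{ is covered}\}\big].\tag{13}$$

Fix $z\ge1$ and an integer $k\ge1$. Let $\mathcal A=\{\Gamma>z\}$ and suppose that $\delta=\mathbb P(\mathcal A)>0$. Call a pair *heavy* if its conditional probability of being uncovered, given $\mathcal A$, exceeds $1/(4d)$. Call it *light* otherwise. This classification is deterministic, and
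$$\sum_{(i,x)\text{ heavy}}\mu_i(x)\le4d\,\mathbb E[U\mid\mathcal A]\le4d\,\|U\|_k\,\delta^{-1/k}.$$
Let $\mathcal A_1\subset\mathcal A$ be the event that $x_i^\top Qx_i>z\pi_i(x_i)$ for some $i$ with $(i,x_i)$ heavy.

*Case 1: $\mathbb P(\mathcal A_1)\ge\delta/2$.* Apply Markov's inequality conditionally on $x_i=x$, and sum over the heavy pairs. This gives $\mathbb P(\mathcal A_1)\le4d\|U\|_k\delta^{-1/k}/z$. Therefore
$$\delta^{1+1/k}\le8d\,\|U\|_k/z.$$

*Case 2: $\mathbb P(\mathcal A\setminus\mathcal A_1)>\delta/2$.* Consider the finite set of vectors $x/\sqrt{\pi_i(x)}$, over light pairs with $x\neq0$. Choose from it a basis $v_1,\dots,v_m$ of its span with maximal volume, so $m\le d$. By Cramer's rule, every vector $v$ of the set has coordinates in $[-1,1]$ in this basis. Consequently $v^\top Qv\le d^2\max_jv_j^\top Qv_j$.

On $\mathcal A\setminus\mathcal A_1$, some vector of the set satisfies $v^\top Qv>z$. So there is a fixed $j$ with
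$$\mathbb P\big(\mathcal A\cap\{v_j^\top Qv_j>z/d^2\}\big)\ge\delta/(2d).$$
The pair that defines $v_j$ is light. It is therefore covered on a part of this event of probability at least $\delta/(4d)$. Dividing (13) for this pair by its left side gives $1\ge2^{-q-1}(z/d^2)\,\delta/(4d)$, that is,
$$\delta\le2^{q+3}d^3/z.$$

By Lemma 1, both cases give $\mathbb P(\Gamma>z)\le K(d,q,k)\,z^{-k/(k+1)}$. Choose $k$ with $k/(k+1)>\theta$ and integrate. ∎

### B.6 Proof of Theorem 3

The function $F^{1/q}$ is homogeneous of degree one with convex sublevel sets, so it is subadditive. Being also monotone, it is Lipschitz on the cone. By Assumption 4 and compactness, $F(V)$ is comparable to $\|V\|^q$. Thus $G$ and $g$ agree up to factors depending only on $F$.

Let $\phi^{\rm B}(\lambda)=\sum_i\mathbb E\,c_i(\lambda_i)+\mathbb E\,G(M)$. Choose $\bar\ell_i$ with $c_i(\bar\ell_i)>\max\{G(\tau I),\tau^{-q}\}$.

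**Step 1: Reduction to the potential.** We show that equilibria exist and that all of them satisfy
$$C_n^{\rm B}\le\min\phi^{\rm B}\le(1+q)\,C_n^{\rm B}.\tag{14}$$

Since $0\le G(M)\le G(\tau I)$, an agent strictly gains by playing $0$ on $\{\lambda_i>\bar\ell_i\}$ unless this event is null. We may therefore restrict to $0\le\lambda_i\le\bar\ell_i$. These profiles form a closed bounded convex subset of a product of $L^2$ spaces, on which $\phi^{\rm B}$ is convex and continuous. So a minimizer exists, and it is an equilibrium.

Let $\lambda^*$ be any equilibrium, with matrix $M$. Put $W=-\nabla G(M)\succeq0$ and $w_i=x_i^\top Wx_i$. Euler's identity gives $\sum_i\lambda_i^*w_i\le\operatorname{tr}(WM)=qG(M)$.

For a bounded strategy $\lambda_i$, consider the deviation $\lambda_i^*+\epsilon(\lambda_i-\lambda_i^*)$ with $0<\epsilon\le1$. The difference quotients of $G$ are at most $G(\tau I)$ and decrease as $\epsilon\downarrow0$. Monotone convergence and convexity of $c_i$ give
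$$\mathbb E[(\lambda_i-\lambda_i^*)w_i]\le\mathbb E[c_i(\lambda_i)-c_i(\lambda_i^*)].$$
Summing over $i$ and using the gradient inequality for $G$ shows that $\lambda^*$ minimizes $\phi^{\rm B}$. Taking $\lambda_i=0$ shows that $\sum_i\mathbb E\,c_i(\lambda_i^*)\le qC_n^{\rm B}$. This proves (14).

**Step 2: Lower bound.** Fix a profile and an outcome, and let $u$ attain the minimum in (10) at $\rho=R_n$. As $R_n\le\tau^{-q}$, Young's inequality gives
$$R_n^\kappa\,\sigma(M)\le R_n^\kappa\tau+\sum_i\lambda_iR_n^\kappa\langle u,x_i\rangle^2\le2R_n+\sum_ic_i(\lambda_i).$$
So either $\sum_ic_i(\lambda_i)\ge R_n$ or $g(M)\ge3^{-q}R_n$. Take expectations and use (14).

**Step 3: Upper bound for finite supports.** We construct a profile in which $\lambda_i$ depends only on $x_i$. Such a profile is feasible whatever the agents observe.

The prices $\pi_i(x)$ of Appendix B.5 are continuous in the profile. By Kakutani's fixed point theorem, there is a profile such that, for every pair,
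$$\lambda_i(x)\in\operatorname*{arg\,max}_{0\le\ell\le\bar\ell_i}\{\pi_i(x)\ell-c_i(\ell)\}.$$
Comparison with $\ell=0$ gives $c_i(\lambda_i(x))\le\lambda_i(x)\pi_i(x)$. The numbers $\lambda_ix_i^\top M^{-1}x_i$ are at most $1$ and sum to at most $d$. Hence
$$c_i(\lambda_i(x))\le\tau^{-q},\qquad\sum_i\mathbb E\,c_i(\lambda_i)\le d\,\mathbb E\,g(M).\tag{15}$$
In particular $\lambda_i(x)<\bar\ell_i$, so by concavity it is a maximizer over all $\ell\ge0$. Thus $c_i^*(\pi_i(x))\le\pi_i(x)\lambda_i(x)$, and (4) gives
$$c_i^*(y)\le y\,\lambda_i(x)\qquad\text{for }0\le y\le\pi_i(x).\tag{16}$$

Fix an outcome. Let $u$ be a unit eigenvector of $M$ for $\sigma(M)$, and put $\rho=g(M)\Gamma^{-1/\kappa}\le\tau^{-q}$. Since $Q\succeq g(M)^\kappa uu^\top$, we have
$$\rho^\kappa\langle u,x_i\rangle^2\le x_i^\top Qx_i/\Gamma\le\pi_i(x_i).$$
By (16),
$$\sum_ic_i^*\big(\rho^\kappa\langle u,x_i\rangle^2\big)\le\rho^\kappa\sigma(M)=g(M)/\Gamma\le\rho.$$
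Therefore $\rho\le R_n$, that is, $g(M)\le R_n\Gamma^{1/\kappa}$.

The condition $s>q+1$ means that $s'=s/(s-1)<\kappa$. Hölder's inequality and Lemma 2 now give
$$\mathbb E\,g(M)\le\|R_n\|_s\,\big(\mathbb E\,\Gamma^{s'/\kappa}\big)^{1/s'}\le K(d,q,s)\,\|R_n\|_s.$$
Together with (15) and (14), this proves the upper bound.

**Step 4: Arbitrary laws.** Choose finitely valued functions $x_i^{(m)}$ of $x_i$ that converge pointwise to $x_i$. Apply Step 3 to them, and use the resulting precisions in the original game. The true and discretized information matrices differ in norm by at most
$$\sum_i\bar\ell_i\,\big\|x_ix_i^\top-x_i^{(m)}x_i^{(m)\top}\big\|,$$
which tends to $0$ pointwise. On $\{M\succeq\tau I\}$ the function $g$ is bounded and Lipschitz, so the two values of $\mathbb E\,g$ differ by $o(1)$. Since $R_n$ is bounded and upper semicontinuous, the reverse Fatou lemma gives $\limsup_m\|R_n(x^{(m)})\|_s\le\|R_n\|_s$. This proves (11).

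**Step 5: Failure for $s\le q+1$.** It suffices to treat $s=q+1$. Let $d=1$ and $F(V)=V^q$, and let the attributes be private and uniform on $\{0,1\}$. For an integer $m$, take
$$n\ge m(q+1),\qquad\tau=2^{-m/q},\qquad c_i(\ell)=a_i\ell,\qquad a_i=2^{\min\{i,m\}/q}.$$
Let $\iota$ be the first index with $x_\iota=1$. If it exists, then $R_n^{q+1}\le a_\iota^q=2^{\min\{\iota,m\}}$. Otherwise $R_n=2^m$, which has probability $2^{-n}$. So $\mathbb ER_n^{q+1}\le m+2$.

For any profile, put $T_k=\sum_{j\ge k}\lambda_j(1)$. The event $\{\iota=k\}$ has probability $2^{-k}$, and on it $M\le\tau+T_k$. The estimation cost is thus at least $\sum_{k\le m}(1+a_kT_k)^{-q}$. Summing a geometric series, the total provision cost satisfies
$$\tfrac12\sum_ja_j\lambda_j(1)\ge\tfrac12(1-2^{-1/q})\sum_{k\le m}a_kT_k.$$
Each $k\le m$ therefore contributes to $\phi^{\rm B}$ at least a positive constant depending only on $q$. By (14), $C_n^{\rm B}\gtrsim m$, whereas $\|R_n\|_{q+1}\le(m+2)^{1/(q+1)}$. ∎

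### B.7 Proof of Corollary 2

The sequence $R_n$ is bounded and non-increasing. By (11), $C_n^{\rm B}\to0$ if and only if $R_n\to0$ almost surely.

Let $T(u)=\sum_{i\ge1}c_i^*(\langle u,x_i\rangle^2)$. This function is convex and even, so
$$\mathcal V=\{u:\ T(\epsilon u)<\infty\text{ for some }\epsilon>0\}$$
is a random linear subspace. If $\mathcal V$ contains a unit vector $u$, then (4) gives $T(\rho^{\kappa/2}u)\le\rho$ for small $\rho$, so $\lim R_n>0$. Conversely, suppose that $R_n\ge\rho>0$ for all $n$. The unit vectors satisfying the inequality in (10) at $\rho$ form a decreasing sequence of non-empty compact sets, and a common point belongs to $\mathcal V$. Hence $R_n\to0$ exactly when $\mathcal V=\{0\}$.

Each $c_i^*$ is finite near $0$, so deleting finitely many terms of $T$ does not change $\mathcal V$. For a closed ball $B$ and any $j$, compactness gives
$$\{\mathcal V\cap B\neq\emptyset\}=\bigcup_{k\ge1}\bigcap_{n\ge j}\Big\{\min_{u\in B}\sum_{i=j}^nc_i^*(\langle u,x_i\rangle^2/k)\le1\Big\}.$$
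This is a tail event. Kolmogorov's zero–one law, applied to all rational balls, shows that $\mathcal V$ almost surely equals a deterministic subspace $\mathcal V_0$.

A series of independent $[0,1]$-valued variables converges almost surely if its means are summable, and diverges almost surely otherwise. So if the series in (12) converges at $u\ne0$, then $u\in\mathcal V_0$. Conversely, if $0\ne u\in\mathcal V_0$, then $\mathbb P(T(u/k)<\infty)>0$ for some integer $k$, and the series in (12) converges at $u/k$. ∎

### B.8 Proof of Corollary 3

(i) Let $B=\max\{1,\max_{x\in\mathcal X}|x|^2\}$. For $\theta\le B^{-q}$, (4) gives $H_n(B\theta^\kappa r_n^\kappa)\le\theta r_n$. Thus $R_n\ge\min\{\tau^{-q},B^{-q}r_n\}$. Since $r_n\le r_1$, (11) gives $C_n^{\rm B}\gtrsim r_n$.

For the upper bound, take an equilibrium $\lambda^*$ of the game of Section 2, and use the constant precisions $\ell_i=\mathbb E\lambda_i^*$. By Jensen's inequality, (5) and (6),
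$$\sum_ic_i(\ell_i)\lesssim r_n,\qquad L=\sum_i\ell_i\ge C_n^{-1/q}/b\gtrsim r_n^{-1/q}.$$
Also $\ell_i\le\max\{1,c_i(\ell_i)/c_i(1)\}\lesssim1$.

The matrix Chernoff bound [13, Theorem 1.1] implies the following. If the $d\times d$ matrices $0\preceq Y_i\preceq B'I$ are independent and $m=\sigma(\sum_i\mathbb EY_i)$, then $\mathbb P(\sigma(\sum_iY_i)\le m/2)\le de^{-m/(8B')}$. Here $m=L\sigma(\Sigma)$, so for some fixed $\epsilon>0$,
$$\mathbb E\,g(M)\lesssim L^{-q}+\tau^{-q}e^{-\epsilon L}\lesssim L^{-q}\lesssim r_n.$$
Now apply (14).

(ii) and (iii). Let
$$Z=\min_{|u|=1}\big\|(\langle u,x_i\rangle)_{i\le n}\big\|_{\ell_{2p'}},\qquad\omega=\frac{2pq}{p+q},$$
with $p'=\infty$ when $p=1$. Solving (10) gives $R_n\asymp\min\{1,Z^{-\omega}\}$. Fix $s>q+1$.

Let $\mathcal K_j$ be the cone of vectors whose direction is within $1/(2\sqrt d)$ of $e_j$. Every unit vector $u$ has a coordinate with $|u_j|\ge1/\sqrt d$, and then $|\langle u,x\rangle|\ge|x|/(2\sqrt d)$ on $\mathcal K_j$. By orthogonal invariance, there is $\epsilon>0$ such that
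$$\mathbb P(2\sqrt d\,Z\le y)\le d\exp\big(-\epsilon n\,\mathbb P(|x|>y)\big)\qquad(y>0).\tag{17}$$

*Gaussian attributes.* For $y=\sqrt{\log n}$ and large $n$, we have $\mathbb P(|x|>y)\ge n^{-2/3}$. So (17) gives $\|R_n\|_s\lesssim(\log n)^{-\omega/2}$. Conversely, $Z\le\max_i|\langle e_1,x_i\rangle|\le2\sqrt{\log n}$ with probability tending to one. This gives the same order for $\mathbb ER_n$, and $\omega/2=q/(q+1)$.

*Tails with $\eta<2p'$.* By (17), the variable $n^{1/\eta}/\max\{1,2\sqrt dZ\}$ exceeds $w$ with probability at most $d\exp(-\epsilon'w^\eta)$, for a fixed $\epsilon'>0$. Hence $\|R_n\|_s\lesssim n^{-\omega/\eta}$. Conversely, choose $B$ with $n\mathbb P(|x|>Bn^{1/\eta})\le1/4$ for all $n$. If $p>1$, we also have
$$n\,\mathbb E\big[|x|^{2p'}\mathbf 1\{|x|\le Bn^{1/\eta}\}\big]\lesssim n^{2p'/\eta}.$$
A union bound, with Markov's inequality when $p>1$, shows that $Z\lesssim n^{1/\eta}$ with probability at least $1/2$. So $\mathbb ER_n\gtrsim n^{-\omega/\eta}$.

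*Tails with $\eta>2p'$.* Now $\mathbb E|x|^{2p'}<\infty$, so $Z^{2p'}\lesssim n$ with probability at least $1/2$. By Hoeffding's inequality, outside an event of exponentially small probability, every $\mathcal K_j$ contains a fixed fraction of the attributes with norm above $1$. Then $Z^{2p'}\gtrsim n$. Both $\mathbb ER_n$ and $\|R_n\|_s$ are therefore of order $n^{-\omega/(2p')}=n^{-\gamma(p)}$.

In each case (11) gives the stated rate. ∎
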